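# Sharp limits on standard errors and model size for Bayesian group lasso classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The aim of this paper is to determine how much a Bayesian logistic classifier can report from $n\ge2$ binary outcomes, whatever the design, the outcomes and the number of predictors. For every prior that is a mixture of centred normal distributions, the posterior of each linear contrast is shown to be a scale mixture of $\chi_n$. Up to weak limits, all such mixtures occur. A finite posterior standard deviation is therefore at least $(2n)^{-1/2}$ times the absolute posterior mean, and the constant is asymptotically sharp for the spike and slab group lasso. If the coefficients are independent given their prior variances, at most $1.49n$ equal-tailed 95% credible intervals exclude zero. For the spike and slab group lasso with a fixed Beta$(a,b)$ prior on the spike weight and a fixed common group size $m$, the largest number of groups that median thresholding can select is $\{9\rho_m^2/(4a^2)+o(1)\}n^3$, with $\rho_m$ explicit. With a fixed spike weight it is $O(n)$. As an application, nine standard errors in a published analysis of Alzheimer's disease data are shown to be too small to be posterior standard deviations.

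**Keywords:** Bayesian group lasso, logistic regression, median thresholding, spike and slab, standard error

## 1 Introduction

Imaging studies of Alzheimer's disease record hundreds of brain measurements on each subject but often only a binary diagnosis. Investigators want to know which regions matter and how precisely their effects are estimated. Majumder et al. [1] addressed both questions for data from the Alzheimer's Disease Neuroimaging Initiative (ADNI). They combined logistic regression with the spike and slab group lasso of Xu and Ghosh [2], selected regions by posterior medians, and screened individual measurements by credible intervals. Their main argument for the Bayesian approach is the quality of its standard errors. From 295 training subjects they report coefficients as precise as 2.14 with standard error 0.01. We ask how small such standard errors can be, and how many findings such a procedure can produce.

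Most theory for these models concerns sampling behaviour under a sparse truth. Jiang [3] obtained Hellinger rates, which Majumder et al. adapted to groups. Lee and Cao [4] and Lee et al. [5] proved selection consistency, and Li and Lu [6] proved a Bernstein–von Mises theorem. Jeong [7] bounded the posterior number of active groups, using a compatibility condition and a prior that strongly penalizes model size. These are asymptotic statements that hold with high probability, so they cannot be checked against one fitted model. For a fixed data set, Ghosh et al. [8] and a recent preprint [9] study when posterior moments exist. Hauck and Donner [10] observed that the logistic Wald statistic eventually decreases as the estimated effect grows.

We prove bounds that hold for every data set and need no true model. They cover the three outputs of the procedure: standard errors, significant coefficients and selected groups. Examples show that the first and third bounds have the best leading constants and that the second has the best order. We are not aware of earlier bounds on these quantities that are free of both the design and the dimension.

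The work closest in method is that of Durante [11], who wrote a probit posterior as a Gaussian vector plus a linear image of an $n$-variate truncated normal. Onorati and Liseo [12] extended that representation to logistic links and scale mixture priors. The $\chi_n$ law of the latent radius underlies the parameter expansion algorithm of Liu and Wu [13]. Lemma 1 below restates these ideas. Our contribution is the theorems derived from it and the matching examples.

Section 2 reviews the group lasso and Section 3 sets up the logistic model. Section 4 states the bounds, Section 5 gives the examples, Section 6 returns to the ADNI analysis, and Section 7 concludes. The proofs follow as supplemental material.

## 2 Group lasso

Split $\beta\in\mathbb R^p$ into groups $\beta_1,\dots,\beta_G$ of sizes $m_1,\dots,m_G$, and write $|\cdot|$ for the Euclidean norm. The group lasso of Yuan and Lin [14] uses the penalty $\lambda\sum_g|\beta_g|$. For groups of size one it is the lasso, which always has a solution with at most $n$ nonzero coefficients (see Tibshirani [15]). Theorems 2 and 3 below are Bayesian counterparts of this fact.

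### 2.1 Bayesian group lasso

The prior used by Majumder et al., following Xu and Ghosh, is

$$
\begin{gathered}
\pi_0\sim\mathrm{Beta}(a,b),\qquad \gamma_g\mid\pi_0\sim\mathrm{Bernoulli}(1-\pi_0),\qquad \lambda^2\tau_g^2\sim\chi^2_{m_g+1},\\
d_g=\gamma_g\tau_g^2,\qquad \beta_g\mid d_g\sim N(0,d_gI_{m_g}),
\end{gathered}\tag{1}
$$

where the groups, and the variables $\gamma_g$ and $\tau_g$ within each group, are independent given $\pi_0$. A group is *active* if $\gamma_g=1$. Its density is then proportional to $e^{-\lambda|\beta_g|}$.

For a coefficient $\beta_{gj}$, define the sign imbalance

$$\Delta_{gj}=|P(\beta_{gj}>0\mid y)-P(\beta_{gj}<0\mid y)|.$$

Median thresholding selects group $g$ if, for some $j$, zero is not a posterior median of $\beta_{gj}$. This is equivalent to

$$\Delta_{gj}>P(\gamma_g=0\mid y)\quad\text{for some }j.\tag{2}$$

## 3 Bayesian group lasso with logistic regression

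Let $X$ have rows $x_i^T$, and let $y_i\mid\beta$ be independent Bernoulli variables with means $\sigma(x_i^T\beta)$, where $\sigma(t)=1/(1+e^{-t})$. Throughout, $n\ge2$. Replacing an observation $(x_i,0)$ by $(-x_i,1)$ does not change the likelihood, so in proofs we take every $y_i=1$.

We consider three nested conditions on the prior.

**(A1)** $\beta\mid\Sigma\sim N(0,\Sigma)$, where the positive semidefinite matrix $\Sigma$ has any proper distribution.

**(A2)** Condition (A1) holds with $\Sigma$ diagonal.

**(A3)** The prior is (1).

Condition (A2) includes the ridge, Laplace, Student and horseshoe priors. The finite-sample bounds hold for each data set and each hyperparameter value. They therefore remain valid when $\lambda$ is replaced by an empirical Bayes estimate.

A standard logistic variable can be written as $\sqrt\omega\,W$, with $W$ standard normal and $\omega>0$ independent of $W$ (Andrews and Mallows [16]). Following Holmes and Held [17], let $\Omega$ be diagonal with $n$ independent copies of $\omega$. Let $H$ collect $\Omega$, $\Sigma$ and all random hyperparameters. With $\xi\sim N(0,I_{p+n})$ independent of $H$, put

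$$\beta=(\Sigma^{1/2},\,0)\,\xi,\qquad u=(X\Sigma^{1/2},\,\Omega^{1/2})\,\xi .$$

Given $\beta$ and its hyperparameters, the probability that all $u_i>0$ is the likelihood. Conditioning on $y$ thus means conditioning on $u>0$.

Let $\Pi$ be the orthogonal projection onto the $n$-dimensional row space of $(X\Sigma^{1/2},\Omega^{1/2})$, and let $h=\Pi\xi$. Given $H$, each of $u$ and $h$ is a linear function of the other.

**Lemma 1.** *Assume (A1). Given $H$ and $y$, the variables $|h|$, $h/|h|$ and $\xi-h$ are independent, with $|h|\sim\chi_n$ and $\xi-h\sim N(0,I-\Pi)$. In particular,*

$$\operatorname{tr}\Pi=n,\qquad E(|h|^2\mid H,y)=n.\tag{3}$$

*Proof.* The statements hold given $H$ alone, and the event $u>0$ then depends only on $h/|h|$. ∎

## 4 Posterior bounds

Let $R\sim\chi_n$, and define

$$\mu_n=ER=\frac{\sqrt2\,\Gamma((n+1)/2)}{\Gamma(n/2)},\qquad z_n^2=\frac{\mu_n^2}{n-\mu_n^2},\qquad \rho_m^2=\frac{2\mu_{m+1}^2}{\pi(m+1)}.$$

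Let $\mathcal C_n$ be the set of laws of $RV$, where $V$ is any real random variable independent of $R$.

**Theorem 1.** *Assume (A1), let $X$ and $y$ be arbitrary, and let $\theta=c^T\beta$ for any $c\in\mathbb R^p$.*

*(i) The posterior law of $\theta$ belongs to $\mathcal C_n$. As the dimension, prior, data and contrast vary, the weak closure of these laws is exactly $\mathcal C_n$.*

*(ii) We have $2n-1<z_n^2<2n$. If $E(\theta^2\mid y)<\infty$, then*

$$|E(\theta\mid y)|\le z_n\operatorname{sd}(\theta\mid y).$$

*(iii) If $0<t_1\le t_2$ and $P(t_1\le\theta\le t_2\mid y)\ge1-\alpha$, then $\log(t_2/t_1)\ge(1-\alpha)\sqrt{\pi/n}$.*

*(iv) Assume (A3) with fixed $a,b,\lambda$ and a fixed common group size. The supremum over $G,X,y$ of $E(\beta_{11}\mid y)^2/\operatorname{var}(\beta_{11}\mid y)$ is $2n-O(1)$. If $\pi_0\in(0,1)$ is held fixed instead, the supremum is exactly $z_n^2$.*

The linear model with known error variance has no such bound. There, under a normal prior, rescaling the response rescales the posterior mean and leaves the posterior variance unchanged.

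Next write $\psi(t)=2\Phi(t)-1$, where $\Phi$ is the standard normal distribution function. For $0<\alpha<1$, let $t_\alpha$ be the unique positive root of $1-\psi(t)=\alpha(1+t^2)$.

**Theorem 2.** *Assume (A2). For all $X$ and $y$, and every set $S$ of $N>n$ coefficients,*

$$\sum_{j\in S}\Delta_j\le n+(N-n)\,\psi\!\left(\sqrt{\frac n{N-n}}\right).\tag{4}$$

*Consequently, at most $n(1+t_\alpha^{-2})$ equal-tailed $1-\alpha$ credible intervals for the coefficients exclude zero. For $\alpha=0.05$ this is less than $1.49n$. Under (A3) there are data sets for which $n$ intervals exclude zero.*

**Theorem 3.** *Assume (A3).*

*(i) For all $X$ and $y$, every set $S$ of groups and every $\pi_0\in(0,1)$,*

$$\sum_{g\in S}\{P(\gamma_g=1\mid y,\pi_0)-(1-\pi_0)\}\le\tfrac32\,n\pi_0.\tag{5}$$

*The factor $3n/2$ cannot be replaced by any number below $3(n-1)/2$. Moreover, $E(\pi_0\mid y)\ge a/(a+b+3n/2)$.*

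*(ii) For all $G,X,y,\lambda$ and all group sizes, median thresholding selects at most $5n(a+b+3n/2)^2/a^2$ groups. If $\pi_0$ is held fixed, it selects at most $5n/\pi_0^2$ groups.*

*(iii) Fix $a,b,\lambda$ and a common group size $m$. Let $N^*(n)$ be the maximum over $G,X,y$ of the number of groups selected. Then*

$$\lim_{n\to\infty}\frac{N^*(n)}{n^3}=\frac{9\rho_m^2}{4a^2}.$$

For $a=1.5$, the value in the simulations of Majumder et al., and $m=4$, the limit is $256/(45\pi^2)\approx0.576$. Even the finiteness of $N^*(n)$ depends on thresholding medians. The rule that keeps groups with inclusion probability above $1/2$ keeps all $G$ groups when $X=0$ and $b>a$.

The cubic order comes from the two sides of (2). The data can give each of $N$ groups a sign imbalance of order $\sqrt{n/N}$. They can also push the spike weight down to order $1/n$, but no further. The two quantities balance when $N$ is of order $n^3$.

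## 5 Examples

We use two scenarios. In both, the prior is (1), all groups have size $m$, all $y_i=1$, and only the first coefficient of each group enters the likelihood. We set $\lambda=1$, since other values correspond to rescaling $X$.

**(S1) A thin cone.** There are three kinds of group:

- $n-1$ *anchor* groups, with first coefficients $\zeta_1,\dots,\zeta_{n-1}$;
- $N\ge1$ *bulk* groups, whose first coefficients sum to $Z$;
- $N'$ *auxiliary* groups, whose first coefficients sum to $U$.

For $\varepsilon>0$, put

$$\eta_i=\zeta_i-\varepsilon Z\quad(i<n),\qquad \eta_n=\varepsilon^2Z-\sum_{i<n}\eta_i .$$

For $T>0$, the first linear predictor is $T\eta_1+U$, the last is $T\eta_n-U$, and the others are $T\eta_i$. The auxiliary groups prevent the posterior from switching off all the other groups.

**Lemma 2.** *Let $Q$ be the law of $\pi_0$ and the bulk variables whose density with respect to the prior is proportional to $(1-\pi_0)^{n-1}Z_+^{n-1}$. In (S1), let $T\to\infty$, then $N'\to\infty$, then $\varepsilon\to0$.*

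*(i) For every function of these variables bounded by a multiple of $1+Z^2$, the posterior expectation converges to the expectation under $Q$.*

*(ii) The posterior probability that all $\zeta_i>0$ tends to one. The first two posterior moments of $\zeta_1/\varepsilon$ converge to those of $Z$ under $Q$.*

*Both statements also hold with $\pi_0\in(0,1)$ fixed.*

This family gives Theorem 1(iv) and the attainment statements in Theorems 2 and 3. It uses large design entries and very many groups. The second scenario shows that neither is needed for the cubic order.

**(S2) A bounded design.** The first column of each of the $G$ groups has all its entries equal to $\{n(m+1)G\}^{-1/2}$.

**Proposition 1.** *For fixed $a,b,m$ there is $\kappa>0$ such that, in (S2) with $G=\lfloor\kappa n^3\rfloor$ and $n$ sufficiently large, median thresholding selects all $G$ groups.*

## 6 Application to ADNI MRI data

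Majumder et al. trained their model on $n=295$ subjects. By Theorem 1, no posterior mean can exceed $\sqrt{590}<24.3$ posterior standard deviations in absolute value. Nine entries of their Table 3 exceed this limit. Table 1 lists them, with the reported rounding resolved in favour of the published values.

**Table 1.** Reported estimates and the limits implied by Theorem 1.

| Region | Measurement | Reported mean (standard error) | Ratio is at least | Posterior SD must be at least |
|---|---|---|---|---|
| Right entorhinal cortex | Volume | 2.97 (0.03) | 84 | 0.122 |
| | Surface area | 1.83 (0.02) | 73 | 0.075 |
| | Thickness average | 2.14 (0.01) | 142 | 0.087 |
| | Thickness SD | 1.69 (0.03) | 48 | 0.069 |
| Left middle temporal gyrus | Volume | 1.93 (0.04) | 42 | 0.079 |
| | Surface area | 1.57 (0.04) | 34 | 0.064 |
| | Thickness average | 1.91 (0.02) | 76 | 0.078 |
| | Thickness SD | 1.63 (0.03) | 46 | 0.066 |
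| Left hippocampus | Volume | 1.50 (0.02) | 59 | 0.061 |

These pairs cannot be posterior means and standard deviations under any prior satisfying (A1), for any scaling of the predictors. Conditioning on the selected model does not help, because the conditional prior still satisfies (A1). A median lies within one standard deviation of the mean, so even posterior medians computed from all 421 subjects would give ratios below 30.1. A ratio of mean to standard deviation of 142 needs more than 10,000 subjects.

The reported numbers could be Monte Carlo errors, or could come from a chain that had not mixed. The theorem does not identify the cause. The bounds on counts in Theorems 2 and 3 do not conflict with that analysis.

## 7 Discussion

For centred normal mixture priors, binary outcomes limit the relative precision of a posterior by an amount that depends only on $n$. No tuning of the penalty or choice of predictors removes the limit. Since checking it requires only the sample size and a table of estimates, it can serve as a routine test of sampler output. The upper bounds use the link only through its normal mixture representation, so they hold for probit regression too.

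Theorem 3 shows that learning the spike weight raises the worst-case size of the selected model from linear to cubic in $n$. The examples are constructed extremes, and we make no claim that typical data approach them. The best constant in the count of 95% intervals, which lies between 1 and 1.49, remains undetermined.

## Supplemental material: proofs

### A. Proof of Theorem 1(i)–(iii)

The class $\mathcal C_n$ is convex. It is weakly closed: if $RV_k$ converges in law, then $(V_k)$ is tight and has a subsequence that converges in law. Hence $\mathcal C_n$ is closed under arbitrary mixtures.

By Lemma 1, given $H$, $y$ and $h/|h|$, the contrast has the form $\theta=rR+tW$. Here $r$ and $t$ are constants, and $W$ is standard normal and independent of $R$. It suffices to show that this law is in $\mathcal C_n$.

The case $t=0$ is immediate. Otherwise, rescale so that $t>0$ and $r^2+t^2=1$. Since

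$$w^2+(x-rw)^2/t^2=x^2+(w-rx)^2/t^2,$$

the density of $\theta$ at $x$ is proportional to $e^{-x^2/2}E(rx+tW)_+^{n-1}$. For $x>0$, its value at $\pm x$ is therefore proportional to

$$x^{n-1}e^{-x^2/2}\,Ef_\pm(W/x),\qquad f_\pm(w)=(\pm r+tw)_+^{n-1}.$$

Because $n\ge2$, each $f=f_\pm$ is convex and nonnegative. Symmetry of $W$ gives

$$Ef(W/x)=f(0)+\int_0^\infty\{f'(w)-f'(-w)\}\,\Phi(-xw)\,dw,$$

and the factor in braces is nonnegative. Craig's formula [18] states that, for $z\ge0$,

$$\Phi(-z)=\frac1\pi\int_0^{\pi/2}\exp\{-z^2/(2\sin^2\vartheta)\}\,d\vartheta .$$

The density at $\pm x$ thus equals $x^{n-1}\int e^{-qx^2/2}\nu_\pm(dq)$ for nonnegative measures $\nu_\pm$ on $[1,\infty)$. This is a mixture of the densities of $\pm q^{-1/2}R$, as required.

For the converse, fix the law of $V$. Take $\zeta\sim N(0,I_n)$ independent of $V$, and put $\beta=(V\zeta_1,\zeta)$. This prior satisfies (A1). Let $w_1,\dots,w_n$ be the vertices of a regular simplex centred at zero in the hyperplane $\{\zeta_1=0\}$. Use the linear predictors $T(\varepsilon\zeta_1+w_i^T\zeta)$.

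As $T\to\infty$, the posterior of $\zeta$ tends to its prior restricted to a cone, so that $|\zeta|\sim\chi_n$. As $\varepsilon\to0$, the cone shrinks to the positive first axis, and $\zeta_1$ tends in law to $R$. The likelihood does not involve $V$, so $V\zeta_1$ tends in law to $RV$. This proves (i).

For (ii), part (i) gives

$$E(\theta\mid y)^2=\mu_n^2(EV)^2\le(\mu_n^2/n)\,E(\theta^2\mid y),$$

which rearranges to the stated inequality. To bound $z_n$, let $q_k=\mu_k^2/(k-\tfrac12)$. From $\mu_{k+2}=\mu_k(k+1)/k$ we obtain

$$\frac{q_{k+2}}{q_k}=\frac{k^3+\frac32k^2-\frac12}{k^3+\frac32k^2}<1.$$

Since $q_k\to1$, every $q_k$ exceeds 1. Together with $\mu_n\mu_{n+1}=n$, this gives $n-\frac12<\mu_n^2<n^2/(n+\frac12)$, which is equivalent to $2n-1<z_n^2<2n$.

For (iii), the maximum density of $\log R$ is $2(n/2)^{n/2}e^{-n/2}/\Gamma(n/2)$. By Stirling's lower bound this is at most $\sqrt{n/\pi}$. Conditioning on $V$ gives $1-\alpha\le\sqrt{n/\pi}\,\log(t_2/t_1)$. ∎

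### B. The upper bounds in Theorem 2

Put $\ell_j=\Pi_{jj}$. For $j\le p$ we have $\ell_j<1$, since no nonzero vector in the row space has its last $n$ coordinates equal to zero. Given $H$ and $u$, we have $\xi_j\sim N(h_j,1-\ell_j)$. Hence

$$E(\operatorname{sign}\beta_j\mid H,u)=\psi\big(h_j/\sqrt{1-\ell_j}\big).$$

This includes the case $\Sigma_{jj}=0$, where $h_j=0$.

The function $\varphi(x)=\psi(\sqrt x)$ is increasing, concave and at most one. Let $\ell_S=\sum_{j\in S}\ell_j\le n$. Jensen's inequality with weights $1-\ell_j$ gives

$$
\begin{aligned}
\sum_{j\in S}\varphi\Big(\frac{h_j^2}{1-\ell_j}\Big)
&\le \ell_S+(N-\ell_S)\,\varphi\Big(\frac{|h|^2}{N-\ell_S}\Big)\\
&\le n+(N-n)\,\varphi\Big(\frac{|h|^2}{N-n}\Big).
\end{aligned}
$$

The second step holds because $x\{1-\varphi(|h|^2/x)\}$ increases in $x$. Taking posterior expectations, and using Jensen's inequality and (3), proves (4).

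If an equal-tailed interval excludes zero, then $\Delta_j\ge1-\alpha$. Suppose that $N>n$ intervals do so, and put $t^2=n/(N-n)$. Then (4) gives $1-\psi(t)\le\alpha(1+t^2)$. Thus $t\ge t_\alpha$ and $N\le n(1+t_\alpha^{-2})$. Finally,

$$1-\psi(1.43)>0.1527>0.05(1+1.43^2),$$

so $t_{0.05}>1.43$ and $1+t_{0.05}^{-2}<1.49$. ∎

### C. The upper bounds in Theorem 3

Rescale $X$ so that $\lambda=1$. For each group, put $\ell_g=\operatorname{tr}\Pi_{gg}$ and $e_g=|h_g|^2$. By (3),

$$\sum_g\ell_g\le n,\qquad \sum_gE(e_g\mid y,\pi_0)\le n.\tag{6}$$

Let $\mathcal F_g$ be generated by $u$, $\Omega$, $\pi_0$ and the variances of all other groups. It contains the event $u>0$, so conditional laws given $\mathcal F_g$ are the same under the prior and the posterior. With $X_g$ the columns of group $g$, define

$$K=\Omega+\sum_{k\ne g}d_kX_kX_k^T,\qquad A=X_g^TK^{-1}X_g,\qquad v=X_g^TK^{-1}u.$$

Given $\mathcal F_g$, the law of $(d_g,\beta_g)$ is its prior given $\pi_0$, reweighted by $\exp(v^T\beta_g-\beta_g^TA\beta_g/2)$. Integrating out $\beta_g$ at $d_g=d$ gives the weight

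$$L(d)=\det(I+dA)^{-1/2}\exp\{d\,v^T(I+dA)^{-1}v/2\}.$$

The conditional mean and covariance of $\xi_g$ given $H$ and $u$ are

$$h_g=\sqrt{d_g}\,(I+d_gA)^{-1}v,\qquad I-\Pi_{gg}=(I+d_gA)^{-1}.\tag{7}$$

*Part (i).* If $\ell_g<1$, then (7) gives

$$d_gv^T(I+d_gA)^{-1}v=h_g^T(I-\Pi_{gg})^{-1}h_g\le \frac{e_g}{1-\ell_g}.$$

Therefore

$$1/L(d_g)\ge(1-\ell_g)\exp\Big\{-\frac{e_g}{2(1-\ell_g)}\Big\}\ge1-\ell_g-e_g/2.$$

The inequality between the outer terms is trivial if $\ell_g\ge1$. Bayes' formula now gives

$$
\begin{aligned}
(1-\pi_0)P(\gamma_g=0\mid\mathcal F_g)&=\pi_0E\{\gamma_g/L(d_g)\mid\mathcal F_g\}\\
&\ge\pi_0E(\gamma_g-\ell_g-e_g/2\mid\mathcal F_g).
\end{aligned}
$$

Rearranging, $P(\gamma_g=0\mid\mathcal F_g)\ge\pi_0\{1-E(\ell_g+e_g/2\mid\mathcal F_g)\}$. Averaging and using (6), we get

$$\sum_{g\in S}P(\gamma_g=0\mid y,\pi_0)\ge\pi_0(|S|-3n/2),\tag{8}$$

which is (5).

Let $f(\pi_0)$ be the marginal likelihood given $\pi_0$, and let $J$ be the number of inactive groups. Differentiating the binomial weights and applying (8) to all groups gives

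$$(\log f)'(\pi_0)=\frac{E(J\mid y,\pi_0)-G\pi_0}{\pi_0(1-\pi_0)}\ge-\frac{3n}{2(1-\pi_0)}.$$

The posterior density of $\pi_0$ is thus the Beta$(a,b+3n/2)$ density times a nondecreasing function. Hence $\bar\pi=E(\pi_0\mid y)\ge a/(a+b+3n/2)$.

*Part (ii).* Suppose that $N>n$ groups are selected, since otherwise there is nothing to prove. In each, choose a coefficient satisfying (2). By (8), (4) and $\psi(t)\le0.8t$,

$$\bar\pi(N-3n/2)\le\sum\Delta_{gj}\le n+0.8\sqrt{nN}.\tag{9}$$

So $t=\bar\pi\sqrt{N/n}$ satisfies $t^2\le2.5+0.8t$, which forces $t^2<5$. Thus $N\le5n/\bar\pi^2$. The same argument applies with $\bar\pi=\pi_0$ when the weight is fixed.

*Part (iii).* We need a finer bound on the sign imbalance. Write $E_*$ for expectation given $\mathcal F_g$ and $\gamma_g=1$. We claim that for each $\varepsilon>0$ there is $C=C(\varepsilon,m)$ such that, for all $v$, $A$ and $j$,

$$|E_*\operatorname{sign}\beta_{gj}|\le(\rho_m+\varepsilon)(E_*e_g)^{1/2}+C\,E_*(\ell_g+e_g).\tag{10}$$

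First let $(v,A)\to(0,0)$. With $E_0$ denoting expectation under the slab, symmetry gives

$$E_*\operatorname{sign}\beta_{gj}=\frac{E_0\{\operatorname{sign}(\beta_{gj})\sinh(v^T\beta_g)\,e^{-\beta_g^TA\beta_g/2}\}}{E_0\,e^{v^T\beta_g-\beta_g^TA\beta_g/2}}=v_jE_0|\beta_{gj}|+o(|v|).$$

Dominated convergence applies because $|\sinh(v^T\beta_g)|\le|v||\beta_g|e^{|\beta_g|/2}$ for $|v|\le1/2$. Here $E_0|\beta_{gj}|=\rho_m\sqrt{m+1}$, and the left side is exactly zero when $v=0$. For $v\neq0$, Fatou's lemma and (7) give $\liminf E_*e_g/|v|^2\ge E_0d_g=m+1$. Hence there is $\delta\in(0,1)$ such that (10) holds without its last term whenever $|v|\le\delta$ and the operator norm satisfies $\|A\|\le\delta$.

Now take $(v,A)$ outside this neighbourhood. The function $d^{m/2}L(d)$ is nondecreasing, and the $\chi^2_{m+1}$ density is proportional to $d^{m/2}$ times the $\chi_1^2$ density. Under $E_*$, the event $d_g\ge1$ therefore has probability at least $P(\chi_1^2\ge1)>0.3$. On this event, (7) gives the following.

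- If $\|A\|>\delta$, then $\ell_g\ge\delta/(1+\delta)$.
- If $|v|>\delta$, then either $\ell_g\ge1/2$, or $d_g\|A\|<1$ and $e_g\ge\delta^2/4$.

Thus $E_*(\ell_g+e_g)\ge0.3\,\delta^2/4$, and (10) holds with $C=14/\delta^2$.

Multiply (10) by $P(\gamma_g=1\mid\mathcal F_g)$, take posterior expectations, and sum over the $N$ selected groups. Jensen's inequality, the Cauchy–Schwarz inequality and (6) bound $\sum\Delta_{gj}$. With the first inequality of (9), this gives

$$\frac{a(N-3n/2)}{a+b+3n/2}\le(\rho_m+\varepsilon)\sqrt{nN}+2Cn.$$

Write $N=xn^3$, where $x$ is bounded by part (ii). Dividing by $n^2$ gives $2ax/3\le(\rho_m+\varepsilon)\sqrt x+o(1)$. As $\varepsilon$ is arbitrary, $\limsup N^*(n)/n^3\le9\rho_m^2/(4a^2)$. ∎

### D. Proof of Lemma 2

Let $\mathcal E$ be the event that all anchor and bulk groups are inactive. Let $\mathcal K$ be the event that all $\eta_i>0$.

If some bulk group is active, then almost surely no $\eta_i$ is zero. If no bulk group is active but some anchor is, the $\eta_i$ sum to zero and almost surely do not all vanish, so one is negative. As $T\to\infty$, the likelihood therefore converges, boundedly and almost surely, to

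$$1_{\mathcal K}+1_{\mathcal E}\,2^{2-n}\sigma(U)\sigma(-U).$$

As $N'\to\infty$, we have $|U|\to\infty$ in prior probability, so the second term has vanishing expectation. On $\mathcal E$ we also have $Z=\zeta_1=0$. The expectations in the lemma thus converge to those under the prior conditioned on $\mathcal K$.

On $\mathcal K$ we have $Z>0$ and $\varepsilon Z<\zeta_i<\varepsilon(1+\varepsilon)Z$, so all anchors are active. Given $Z$, they range over a simplex of volume $(\varepsilon^2Z_+)^{n-1}/(n-1)!$.

The slab density $f_0$ of one coordinate is a centred normal mixture with $E\tau_g^{-1}<\infty$. It is therefore continuous and maximal at zero. It follows that, as $\varepsilon\to0$,

$$\varepsilon^{-2(n-1)}P(\mathcal K\mid\pi_0,\text{bulk})\longrightarrow\frac{\{(1-\pi_0)f_0(0)Z_+\}^{n-1}}{(n-1)!},$$

and the left side never exceeds the right. Dominated convergence proves (i). The bounds on $\zeta_i$ then give (ii). ∎

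### E. Attainment in Theorems 1–3

Let $s=(n-1)/2$ and $\nu=(m+1)/2$. Let $D$ be the sum of the bulk variances and $k$ the number of active bulk groups. Under the prior, $Z$ is $N(0,D)$ given the variances. Under $Q$, therefore,

$$Z=R\sqrt D,$$

where $R\sim\chi_n$ is independent of $\pi_0$ and the variances. The latter have their prior law reweighted by $(1-\pi_0)^{2s}D^s$.

Given $k$, the prior mean of $D^s$ is proportional to $w(k)=\Gamma(k\nu+s)/\Gamma(k\nu)$, with $w(0)=0$. For $k\ge2$,

$$\log\frac{w(k)}{w(k-1)}=\int_{(k-1)\nu}^{k\nu}\int_0^s(\log\Gamma)''(x+t)\,dt\,dx.$$

The function $(\log\Gamma)''(x)$ is positive, decreasing and asymptotic to $1/x$. So both $w(k)$ and $w(k-1)/w(k)$ increase in $k$, and

$$1-w(k-1)/w(k)\sim s/k\qquad\text{as }k\to\infty\text{ with }s/k\to0.\tag{11}$$

*Theorem 1(iv).* Fix $n$ and let $N\to\infty$. Under the prior, $D/\{(m+1)N\}\to1-\pi_0$ in $L^q$ for every finite $q$. Its positive moments under $Q$ therefore converge to those of $B\sim\mathrm{Beta}(b+3s,a)$. Hence

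$$\frac{E_QZ^2}{(E_QZ)^2}\longrightarrow\frac n{\mu_n^2}\,\frac{EB}{(E\sqrt B)^2}.$$

Since $\operatorname{var}\sqrt B\le E(1-B)^2=O(n^{-2})$, the limit is $1+z_n^{-2}+O(n^{-2})$. Lemma 2(ii), with $\beta_{11}=\zeta_1$, gives squared ratios of mean to standard deviation equal to $2n-O(1)$. If $\pi_0$ is fixed, $B$ is constant and the squared ratios tend to $z_n^2$. Theorem 1(ii) supplies the matching upper bounds.

*Theorem 2.* Take $N=1$. By Lemma 2, the $n$ coefficients $\zeta_1,\dots,\zeta_{n-1},Z$ are positive with posterior probability tending to one.

*Theorem 3(i).* Fix $\pi_0$. Under $Q$, the count $k$ has the Binomial$(N,1-\pi_0)$ law reweighted by $w(k)$. Thus

$$(1-\pi_0)(N-k+1)\,Q(k-1)=\pi_0\,k\,Q(k)\,w(k-1)/w(k).$$

Summing over $k\ge1$ gives

$$E_Qk-N(1-\pi_0)=\pi_0E_Q\big[k\{1-w(k-1)/w(k)\}\big].$$

As $N\to\infty$, we have $k\to\infty$ in $Q$-probability, because $w$ is increasing. By (11), the expression in square brackets is bounded and tends to $s$. Each anchor contributes $\pi_0$ to (5) in the limit of Lemma 2. With $S$ the anchor and bulk groups, the left side of (5) thus approaches $(n-1+s)\pi_0=3(n-1)\pi_0/2$.

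*Theorem 3(iii).* Fix $0<x<9\rho_m^2/(4a^2)$, put $N=\lfloor xn^3\rfloor$, and let $n\to\infty$. Write $J=N-k$ and $b'=b+n-1$. Integrating out $\pi_0$ shows that $Q(J=j)$ is proportional to $\Gamma(a+j)\Gamma(b'+k)w(k)/(j!\,k!)$, with $k=N-j$. For $k\ge1$, therefore,

$$(j+1)Q(J=j+1)=r_k(a+j)Q(J=j),\qquad r_k=\frac{k}{b'+k-1}\,\frac{w(k-1)}{w(k)}.\tag{12}$$

The factor $r_k$ increases in $k$, and (11) gives $1-r_N\sim3n/(2N)$. Summing (12) gives $E_QJ\le r_N(a+E_QJ)$. By exchangeability, each bulk group satisfies

$$Q(\gamma_g=0)\le\frac{a}{N(1-r_N)}=\{1+o(1)\}\frac{2a}{3n}.\tag{13}$$

For an active bulk group, put $\ell=d_g/D$. Given $R$ and the variances, $\beta_{g1}/\sqrt{d_g}\sim N(R\sqrt\ell,1-\ell)$. Its expected sign is at least $\psi(R\sqrt\ell)$.

Given the active set, $\ell$ is independent of $D$ under the prior, so the reweighting does not change its law. That law is Beta$(\nu,(k-1)\nu)$, interpreted as a point mass at 1 if $k=1$. It is stochastically at least $\ell_N\sim\mathrm{Beta}(\nu,(N-1)\nu)$. Taking $\ell_N$ independent of $R$, we obtain

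$$E_Q\operatorname{sign}\beta_{g1}\ge Q(\gamma_g=1)\,E\psi(R\sqrt{\ell_N}).$$

Now $R/\sqrt n\to1$ and $N\ell_N\to\chi^2_{m+1}/(m+1)$ in law, while $n/N\to0$. Since $\psi'(0)=\sqrt{2/\pi}$, Fatou's lemma gives

$$E_Q\operatorname{sign}\beta_{g1}\ge\{\rho_m-o(1)\}\sqrt{n/N}=\frac{\rho_m-o(1)}{n\sqrt x}.$$

By the choice of $x$, this strictly exceeds the bound (13) for large $n$. For each such $n$, Lemma 2 transfers these $N$ strict inequalities to a design with finite $T$ and $N'$ and positive $\varepsilon$. By (2), all $N$ bulk groups are selected. Letting $x$ increase to $9\rho_m^2/(4a^2)$ completes the proof. ∎

### F. Proof of Proposition 1

The positive constants $c_i$ depend only on $a,b,m$. How large $n$ must be may also depend on $\kappa$.

Let $D=\sum_gd_g$ and $\delta=D/\{(m+1)G\}$. Every linear predictor equals $\sqrt{\delta/n}\,W$, where $W=\sum_g\beta_{g1}/\sqrt D$ is standard normal under the prior given the variances, provided $D>0$. The marginal likelihood given the variances is

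$$M(\delta)=E\,\sigma(\sqrt{\delta/n}\,W)^n .$$

Since $\sigma(t)^n+\sigma(-t)^n$ increases with $|t|$, the function $M$ is nondecreasing and $2^{-n}\le M\le1$.

Given $y$ and the variances, $W$ has a density $q$ with $(\log q)''\le-1$. Its mode solves $w_0=\sqrt{n\delta}\,\sigma(-\sqrt{\delta/n}\,w_0)$. For $\delta\in[1/4,2]$, we have $w_0\le\sqrt{n\delta}/2$, and hence $w_0\ge\sqrt{n\delta}\,\sigma(-1)\ge\sqrt n/8$. Integration by parts gives $E_q(W-w_0)^2\le1$. Differentiating the normal density with respect to its variance, we find that for large $n$,

$$(\log M)'(\delta)=\frac{E_qW^2-1}{2\delta}\ge\frac n{400},\qquad \delta\in[1/4,2].\tag{14}$$

Let $M_k$ be the prior mean of $M(\delta)$ given $k$ active groups. It is nondecreasing in $k$. For $G/2-1\le k\le G$, chi-square concentration gives $\delta\in[1/4,3/2]$ outside an event of prior probability at most $e^{-c_1G}=o(2^{-n})$. The range $[1/4,3/2]$ thus contributes at least half of $M_k$. One further active group has variance at least 1 with probability above 0.3. So (14) yields

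$$M_k\ge(1+c_2n/G)M_{k-1},\qquad G/2<k\le G.$$

The prior probability of $k\ge3G/4$ is bounded away from zero. It follows that $P(k\le G/2\mid y)\le e^{-c_3n}$, and hence that $P(\delta\in[1/4,2]\mid y)\to1$.

The posterior of $J=G-k$ satisfies (12) with $b'=b$ and with $M_k$ in place of $w(k)$. For $k>G/2$ we have $r_k\le1-c_4n/G$. Summing over $j<G/2$ gives $E(J1_{J<G/2}\mid y)\le aG/(c_4n)$. By exchangeability,

$$P(\gamma_g=0\mid y)\le a/(c_4n)+e^{-c_3n}\le c_5/n.\tag{15}$$

Given $W$ and the variances, an active $\beta_{g1}$ has expected sign $\psi(tW)$, where $t=\{d_g/(D-d_g)\}^{1/2}$. Since $q(w)\ge q(-w)$ for $w>0$, we always have $E_q\psi(tW)\ge0$. For $\delta\in[1/4,2]$, the same comparison and Chebyshev's inequality give

$$E_q\psi(tW)\ge\psi(tw_0/2)\{P_q(W>w_0/2)-P_q(W<-w_0/2)\}\ge\tfrac12\psi(t\sqrt n/16).$$

If also $d_g\ge1$, then $t\ge\{2(m+1)G\}^{-1/2}$. Because $M$ is nondecreasing, $P(d_g\ge1\mid\gamma_g=1,y)\ge0.3$. Therefore

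$$\Delta_{g1}\ge c_6\sqrt{n/G}\ge\frac{c_6}{n\sqrt\kappa}.$$

For $\kappa<(c_6/c_5)^2$ this exceeds the bound (15), so (2) holds for every group. ∎
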